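# How Many Groups Can a Fixed Rooney Rule Debias in a Large Pool?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rooney Rule asks a selection panel to shortlist at least one underrepresented candidate. Celis, Hays, Mehrotra, and Vishnoi modeled a panel that revises its implicit bias after seeing how its shortlist performs. For a single underrepresented group, they proved that the rule removes the bias at a rate independent of the number $n$ of candidates. In practice, one quota often covers several groups. We determine how far their guarantee extends when the panel draws and updates a separate bias for each group.

Our main result is a tight lower bound on the number of quotas needed. Consider the large-pool limit and a fixed rule with $p$ quotas. Each quota reserves any number of seats for any set of groups, and each candidate counts toward at most one quota. We prove that, almost surely, the bias vanishes for at most $p$ groups. Every other group is shortlisted finitely often and faces a positive bias forever. In particular, a Rooney Rule that pools several groups debiases exactly one of them, however many seats it reserves. In finite pools with, for example, uniform utilities, the remaining biases persist over any horizon $o(n^{b+1})$, where $b>1$ is a parameter of the model. If a candidate may count toward several quotas, the largest number of groups that $p$ fixed quotas can debias with probability one in the large-pool limit is $\Theta(p\log p)$.

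## 1 Introduction

Evaluators can undervalue candidates from some social groups without intending to. A common response is the Rooney Rule, under which a shortlist must contain a candidate from an underrepresented group. Its $\ell$-th order version asks for $\ell$ such candidates. Kleinberg and Raghavan [15] modeled implicit bias as a factor $\beta\le 1$ that multiplies the utilities of underrepresented candidates. They showed that the rule can improve the true utility of a single selection.

The rule may also change the panel. Celis, Hays, Mehrotra, and Vishnoi [5] studied a panel that selects repeatedly and becomes less biased whenever its shortlist performs better than expected. Under the rule, the bias decays at a rate that does not depend on the size of the pool. Without it, a panel facing a large pool learns very slowly. They note that their model has only one underrepresented group [5, Section 6].

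This restriction matters because quotas are usually shared. The National Football League's rule, for instance, can be met by a candidate from any of several minorities. A panel tends to fill such a seat from the group it undervalues least. It then learns about that group, which makes it more likely to choose that group again. On the other hand, its biases fluctuate, so every eligible group has a chance in every round. A policy maker can also reserve more seats or add overlapping quotas. We ask for how many groups the bias ultimately disappears.

### 1.1 Our contributions

We extend the model of [5] to $m$ groups whose biases are drawn independently and updated separately (Section 2). Unless stated otherwise, our results concern rules that do not change over time, in the limit of a large pool with bounded utilities.

We prove that $p$ quotas almost surely debias at most $p$ groups, provided each candidate counts toward at most one quota (Theorem 3.1). This holds for all quota sizes, all overlaps between the eligible sets, and all initial biases. Disjoint eligible sets attain the bound. Thus, $m$ quotas are needed to have any chance of debiasing $m$ groups. Under a mild condition on the upper tail of the utilities, the same limiting biases appear in a pool of size $n$ at all times $1\ll t\ll n^{b+1}$ (Theorem 3.2).

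We then consider more general rules. An arbitrary fixed rule debiases a group with probability one if and only if it forces that group onto every shortlist (Theorem 3.4). When candidates may count toward several quotas, the best guarantee obtainable with $p$ quotas is $\Theta(p\log p)$ groups. If, in addition, the quotas sum to at most the shortlist size and each group is eligible for boundedly many of them, then almost surely only $O(p)$ groups are debiased (Theorem 3.5).

The assumption that the rule is fixed cannot be dropped: one seat that rotates among the groups debiases all of them (Proposition 3.3).

### 1.2 Related work

**Implicit bias with several groups.** Celis, Mehrotra, and Vishnoi [6] extend the model of [15] to intersecting groups. Mehrotra, Pradelski, and Vishnoi [19] show that constraints on individual attributes can fail to recover the utility lost to bias, while constraints on intersections recover nearly all of it. Both works consider one decision with fixed biases. We study how the biases evolve, and our bound holds even when all groups start with the same bias.

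**Long-term impact.** Komiyama and Noda [16] exhibit perpetual underestimation of a minority in a bandit model and show that the Rooney Rule mitigates it. Their version of the rule requires a finalist from *every* group. Theorem 3.4 shows that, in our model, no weaker fixed rule protects every group with certainty. Feedback loops in hiring also appear in [1, 11]. Carvalho and Pradelski [4] compare intersectional and non-intersectional interventions in a different dynamic model. We know of no earlier bound on the number of debiased groups in terms of the number of quotas.

**Reinforced processes.** In a strongly reinforced Pólya urn, only one color is drawn infinitely often; this follows from Rubin's construction [7]. The closest mathematical model to ours is that of van der Hofstad, Holmes, Kuznetsov, and Ruszel [12], in which colors compete within random subsets. Holmes and Kleptsyn [13] restrict the supports of its stable equilibria on graphs. In those urns, a color wins with probability proportional to a power of its count and then gains one unit. Our process has neither property. Our dimension count is modeled on Levin's competitive exclusion principle [17], which bounds the number of coexisting species by the number of limiting factors. We also adapt standard arguments from stochastic approximation [2, 20, 22].

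### Notation

We write $[m]=\{1,\dots,m\}$. For a vector $x$, let $\operatorname{supp}(x)$ be its set of nonzero coordinates, and let $x(S)=\sum_{g\in S}x_g$. A superscript $(t)$ refers to iteration $t$. The derivative in direction $v$ is $\partial_v$.

## 2 Model

In each iteration, a panel shortlists $k$ of $n$ new candidates. The candidates form disjoint sets $G_0,G_1,\dots,G_m$, each of size at least $\rho n\ge k$ for a fixed $\rho>0$. The panel has no bias against $G_0$. By a *group* we mean one of $G_1,\dots,G_m$. These can be, for example, the intersections of several attributes.

Latent utilities are drawn independently from a continuous distribution $\mathcal P$ on $[0,1]$. We assume that, for some $\lambda>0$,
$$\Pr_{W\sim\mathcal P}[W\ge 1-\varepsilon]\ge\lambda\varepsilon\qquad\text{for all }\varepsilon\in[0,1].\tag{1}$$
The uniform distribution satisfies (1). After scaling, so do truncated normal and truncated power-law distributions.

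### 2.1 Rules and quotas

The *count vector* $x\in\mathbb Z_{\ge0}^m$ of a shortlist records its number of members from each group. A *rule* is a nonempty set $\mathcal R$ of permitted count vectors, each with $1\le x([m])\le k$.

A *quota* is a pair $(S,\ell)$, where $\emptyset\ne S\subseteq[m]$ is the set of eligible groups and $\ell\ge1$ is a number of seats. There are two standard ways to combine quotas $(S_1,\ell_1),\dots,(S_p,\ell_p)$; see [21].

- A **reserve rule** requires the shortlist to contain $p$ disjoint subsets, where the $j$-th consists of $\ell_j$ candidates from groups in $S_j$. Here $\sum_j\ell_j\le k$.
- A **double-counting rule** requires only that $x(S_j)\ge\ell_j$ for all $j$.

For $p=1$ the two agree. We call the single quota $([m],\ell)$ the *pooled Rooney Rule*.

### 2.2 Implicit bias update model

Fix $b>1$ and initial parameters $a_g^{(1)}>1$. In iteration $t$, the panel draws $\beta_g\sim\mathrm{Beta}(a_g^{(t)},b)$ independently for each group $g$. The observed utility of a candidate in $G_g$ is $\beta_g$ times their latent utility.

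The panel picks the permitted shortlist with the largest total observed utility $\widetilde U$. It then learns the total latent utility $U_g$ of the shortlisted members of each group, and updates
$$a_g^{(t+1)}=a_g^{(t)}(1+\delta_g),\qquad \delta_g=\frac{(1-\beta_g)\,U_g}{\widetilde U}.\tag{2}$$

The *bias* against group $g$ is the mean of $1-\beta_g$ given the current state:
$$B_g^{(t)}=\frac{b}{a_g^{(t)}+b}.$$
It is nonincreasing, so it has a limit $B_g^{(\infty)}$. We call $g$ *debiased* if $B_g^{(\infty)}=0$, and write $I$ for the random set of debiased groups.

### 2.3 The large-pool model

As $n\to\infty$, the best $k$ latent utilities in each $G_g$ tend to $1$. The *large-pool model*, denoted $n=\infty$, sets them equal to $1$. Writing $c_g=1-\beta_g$, an iteration becomes
$$x^{(t)}=\operatorname*{argmin}_{x\in\mathcal R}\ \langle x,c\rangle,\qquad \delta_g=\frac{x_g^{(t)}c_g}{k-\langle x^{(t)},c\rangle}.\tag{3}$$
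The minimizer is almost surely unique.

### 2.4 Discussion of the model

Suppose a shortlist contains only one of the groups. Then that group's factor $1+\delta_g$ is the ratio of total latent utility to total observed utility, which is the update of [5]. So for $m=1$ we recover their dynamics. The same situation arises in every iteration of the pooled Rooney Rule when $n=\infty$. When several groups are shortlisted, (2) credits each with its own part of the unexpected utility.

## 3 Theoretical results

Our first result bounds the number of groups that a reserve rule can debias.

**Theorem 3.1 (At most one group per quota).** *Consider the large-pool model with any $b>1$, any initial parameters, and any reserve rule with quotas $(S_1,\ell_1),\dots,(S_p,\ell_p)$. Almost surely:*

1. *There is a one-to-one map $\pi\colon I\to[p]$ with $g\in S_{\pi(g)}$ for all $g\in I$. In particular, $|I|\le p$.*
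2. *Every group outside $I$ is shortlisted only finitely many times.*
3. *The set $I$ meets every $S_j$, and $B_g^{(t)}=\Theta(1/t)$ for $g\in I$, with random constants.*

If the sets $S_j$ are disjoint, exactly one group in each is debiased. So the bound is tight, and the pooled Rooney Rule debiases exactly one group.

In a fixed finite pool, even an unconstrained panel can eventually lose its bias [5, Section 8.3]. A statement about finite pools therefore needs a time horizon.

**Theorem 3.2 (Finite pools follow the limit).** *Fix a rule, $k$, $b$, $\rho$, the initial parameters, and a distribution satisfying (1). Let $t_n\to\infty$ with $t_n=o(n^{b+1})$. Then the bias vector $B^{(t_n)}$ for pool size $n$ converges in distribution to the vector $B^{(\infty)}$ of the large-pool model.*

*In particular, for a reserve rule with $p<m$ quotas and any $\varepsilon>0$, there is a $\gamma>0$ such that, for all large $n$,*
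$$\Pr\big[B_g^{(t_n)}>\gamma\text{ for at least }m-p\text{ groups }g\big]\ge1-\varepsilon.$$

Thus, when $p<m$, the bound of [5, Theorem 3.1] has no analogue that covers all groups, tends to zero with $t$, and is independent of $n$.

### 3.1 Qualitative predictions

#### 3.1.1 Effect of $\ell$ and $k$

Neither parameter appears in the bound $|I|\le p$. In the large-pool model, the pooled Rooney Rule debiases one group even if it reserves the entire shortlist.

#### 3.1.2 Effect of widening a quota

Suppose that a group with initial parameter $A$ joins the pooled Rooney Rule. By inequality (7) below, when $n=\infty$ another group $g$ is *ever* shortlisted with probability at most $C\,(a_g^{(1)})^bA^{1-b}$, where $C=C(b,k,m)$. So extending eligibility to a group that faces little bias can remove almost all of the rule's benefit for the others.

#### 3.1.3 Effect of varying the rule

A rule that changes over time can escape these bounds.

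**Proposition 3.3 (One rotating seat suffices).** *Suppose that the shortlist must contain a member of group $g$ whenever $t\equiv g\pmod m$. Then there is an $n_0$ such that, for $n_0\le n\le\infty$ and all $g$ and $t$, we have $\mathbb E[B_g^{(t)}]\le Ckm/t$, where $C$ depends only on $b$.*

### 3.2 Generalizations of our theoretical results

#### 3.2.1 Arbitrary rules

**Theorem 3.4 (A guarantee requires a dedicated seat).** *Consider the large-pool model with any rule $\mathcal R$. For every $x\in\mathcal R$, with positive probability no group outside $\operatorname{supp}(x)$ is ever shortlisted. A group $g$ is debiased with probability one if and only if $x_g\ge1$ for all $x\in\mathcal R$.*

#### 3.2.2 Double-counting rules

**Theorem 3.5 (Limits of double counting).** *Consider the large-pool model and double-counting rules with $p\ge2$ quotas.*

1. *For every such rule, with positive probability only $O(p\log p)$ groups are ever shortlisted. The implied constant is absolute.*
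2. *For every large $p$, there is a rule with at most $p$ quotas and $m=k=\Omega(p\log p)$ that almost surely debiases all $m$ groups.*
3. *If $\sum_j\ell_j\le k$ and each group lies in at most $d$ of the sets $S_j$, then almost surely $|I|\le Cp\,d^{\,b+1}$, where $C$ depends only on $b$.*

Since we may take $d\le p$, the bound in part 3 is polynomial in $p$ for fixed $b$, although $p$ attributes can define $2^p-1$ groups.

## 4 Overview of proof techniques

Theorem 3.1 cannot be proved by showing that one group captures each quota. With eligible sets $\{1\}$, $\{2\}$, and $\{1,2\}$, the two groups share the third quota forever. Our argument treats all quotas together, in three steps.

**Groups that fall behind stay behind.** After $t$ iterations, some permitted shortlist consists of groups with bias $O(1/t)$. To compete with it, group $g$ needs $1-\beta_g=O(1/t)$, which has probability $O((a_g/t)^b)$. By tracking $a_g^{-b}$, we show that each $a_g$ either stops changing or grows linearly.

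**The remaining groups perform gradient descent.** In the coordinates $\xi_g=\ln(t/(ka_g))$, the dynamics is stochastic gradient descent on $V(\xi)-\sum_g\xi_g$. Here $V$ is the rescaled expected loss of observed utility caused by the rule. The process therefore converges to a point at which the Hessian of $V$ is positive semidefinite.

**Each quota stabilizes one direction.** For a reserve rule, $V$ is a sum of $p$ terms. The Brascamp–Lieb inequality shows that each term has negative second derivative in every direction of its own variables that is orthogonal to its gradient. With more than $p$ surviving groups, some direction is orthogonal to all $p$ gradients. This contradicts the previous step.

## 5 Limitations

**Model.** The extension to several groups is our own modeling choice. It assumes that evidence about one group does not change the panel's view of another. It therefore does not cover biases that are products of shared attribute-level factors, as in [6]. Like [5], we assume bounded utilities and noiseless feedback.

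**Theoretical results.** Theorem 3.1 shows that the remaining biases are positive, but their size depends on the parameters and may be small. Theorem 3.2 keeps $m$ and $k$ fixed as $n$ grows. We do not claim that the dependence on $d$ in Theorem 3.5 is optimal.

## 6 Proofs of main theoretical results

### 6.1 Additional notation

Let $\mathcal F_t$ be the history before iteration $t$. Positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $b,k,m,\rho,\lambda$ and the order of the moment being bounded. In particular, they do not depend on $n$, $t$, or the initial parameters.

Let $\Delta$ be the smallest number such that each of $G_0,\dots,G_m$ has $k$ candidates with latent utility at least $1-\Delta$ in the current iteration. By (1), $1-W$ is stochastically dominated by a uniform variable on $[0,1/\lambda]$. The moments of uniform order statistics then give
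$$\mathbb E[\Delta^r]\le Cn^{-r}\qquad\text{for }r>0.\tag{4}$$
When $n=\infty$, we have $\Delta=0$.

Let $Y_1,\dots,Y_m$ be independent with the gamma density $f(y)=y^{b-1}e^{-y}/\Gamma(b)$.

**Fact 6.1.** *Let $a\ge1$, $\beta\sim\mathrm{Beta}(a,b)$, and $c=1-\beta$. Let $f_a$ be the density of $ac$. The following hold with constants depending only on $b$ and $r$.*

1. *$f_a\le Cf$. Hence $\Pr[c\le s]\le C(as)^b$ and $\mathbb E[c^r]\le Ca^{-r}$ for $r>0$.*
2. *$|f_a(y)-f(y)|\le C(1+y^2)f(y)/a$.*
3. *If $a\ge9$, then $\mathbb E[(c/\beta)^8]\le Ca^{-8}$.*

*Proof.* The density $f_a$ vanishes for $y>a$. For $y<a$,
$$\frac{f_a(y)}{f(y)}=\frac{\Gamma(a+b)}{a^b\,\Gamma(a)}\cdot e^y\Big(1-\frac ya\Big)^{a-1}.$$
The first factor is $e^{O(1/a)}$ and the second is at most $e^{y/a}\le e$. This gives part 1. For $y\le a/2$, the ratio is bounded and its logarithm is $O((1+y^2)/a)$, which gives part 2. For $y>a/2$, part 2 follows from part 1. Finally, $\mathbb E[(c/\beta)^8]=\prod_{i=1}^8\frac{b+i-1}{a-i}$. ∎

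For $J\subseteq[m]$, let $\mathcal R_J=\{x\in\mathcal R:\operatorname{supp}(x)\subseteq J\}$. When this set is nonempty, define
$$V_J(\xi)=\mathbb E\Big[\min_{x\in\mathcal R_J}\sum_{g\in J}x_ge^{\xi_g}Y_g\Big],\qquad\xi\in\mathbb R^J.$$
For nonempty $S\subseteq[m]$, let $M_S(\xi)=\mathbb E[\min_{g\in S}e^{\xi_g}Y_g]$.

### 6.2 Proof of Theorem 3.1

We use three lemmas. The first two hold for every rule.

**Lemma 6.2 (Exclusion or linear growth).** *Let $n=\infty$. Almost surely, every group outside $I$ is shortlisted finitely often, and every $g\in I$ satisfies*
$$0<\liminf_{t\to\infty} a_g^{(t)}/t\le\limsup_{t\to\infty} a_g^{(t)}/t<\infty.$$

In particular, $\mathcal R_I$ is almost surely nonempty.

**Lemma 6.3 (Stability of the limit).** *Let $n=\infty$. Almost surely, there is a $\xi^*\in\mathbb R^I$ such that $\nabla V_I(\xi^*)=(1,\dots,1)$ and $\nabla^2V_I(\xi^*)$ is positive semidefinite.*

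**Lemma 6.4 (One stable direction per quota).** *If $v\in\mathbb R^S$ is nonzero and $\partial_vM_S(\xi)=0$, then $\partial_v^2M_S(\xi)<0$.*

*Proof of Theorem 3.1 (assuming the lemmas).* Parts 2 and 3 follow from Lemma 6.2, because every quota is filled in every iteration.

The cheapest way to satisfy a reserve rule is to give each quota to its cheapest eligible group. Hence
$$V_I=\sum_{j=1}^p\ell_j\,M_{S_j\cap I}.$$
Take $\xi^*$ from Lemma 6.3. Every $g\in I$ lies in some $S_j$, since the $g$-th partial derivative of $V_I$ at $\xi^*$ is nonzero.

Suppose that some $J\subseteq I$ meets fewer than $|J|$ of the sets $S_j$. On vectors $v$ supported in $J$, the conditions $\partial_vM_{S_j\cap I}(\xi^*)=0$ amount to fewer than $|J|$ linear equations. So they have a solution $v\neq0$.

If $v$ vanishes on $S_j\cap I$, then $\partial_v^2M_{S_j\cap I}(\xi^*)=0$. Otherwise this second derivative is negative by Lemma 6.4, and this case occurs for at least one $j$. Thus $\partial_v^2V_I(\xi^*)<0$, contradicting Lemma 6.3. Hall's theorem now gives the map $\pi$. ∎

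#### 6.2.1 Proof of Lemma 6.2

Define the nondecreasing sequence
$$\alpha_t=\max_{x\in\mathcal R}\ \min_{g\in\operatorname{supp}(x)}a_g^{(t)}\ge1,$$
and let $\varepsilon_t=1/\alpha_t+1/n$. We prove the next estimates for finite pools as well, since Theorem 3.2 needs them.

**Proposition 6.5 (Learning by a lagging group).** *There is an $n_0$ such that, for $n_0\le n\le\infty$, every rule, and all $g$ and $t$:*

1. *$\Pr[\alpha_t<\kappa t]\le Ce^{-\kappa t}$. Hence $\mathbb E[\alpha_t^{-r}]\le Ct^{-r}$ for $r>0$.*
2. *$\Pr[x_g^{(t)}>0\mid\mathcal F_t]\le C\,(a_g^{(t)}\varepsilon_t)^b$.*
3. *$\mathbb E\big[(a_g^{(t)})^{-b}-(a_g^{(t+1)})^{-b}\mid\mathcal F_t\big]\le C\varepsilon_t^{\,b+1}$.*

*Proof.* Call an iteration *good* if $\Delta\le1/2$ and $a_gc_g\ge\eta$ for every $g$. By (4) and Fact 6.1, we can choose $\eta>0$ and $n_0$ so that each iteration is good with conditional probability at least $1/2$.

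The shortlisted members of a group are its best ones, and $\widetilde U\le k$. So in a good iteration, the parameter of every shortlisted group increases by at least $\eta/(2k)$. If $N$ of the first $t-1$ iterations are good, then some count vector was chosen in at least $N/|\mathcal R|$ of them. Therefore $\alpha_t\ge\eta N/(2k|\mathcal R|)$. Since $N$ dominates a $\mathrm{Binomial}(t-1,1/2)$ variable, the Chernoff bound gives part 1.

For the other parts, condition on $\mathcal F_t$ and drop the superscripts. Let $x^\circ$ attain $\alpha_t$, and put $Z=\langle x^\circ,c\rangle+k\Delta$. By (4) and Fact 6.1, $\mathbb E[Z^r]\le C\varepsilon_t^r$.

The best shortlist with counts $x^\circ$ has observed utility at least $k-Z$. Hence the chosen counts $x$ satisfy
$$k-Z\le\widetilde U\le k-\langle x,c\rangle.$$
So $x_g>0$ implies $c_g\le Z$. Also, if $Z\le1/2$, then $\delta_g\le x_gc_g/\widetilde U\le2Z$. It follows that
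$$a_g^{-b}\big(1-(1+\delta_g)^{-b}\big)\le a_g^{-b}\min\{1,b\delta_g\}\le2b\,a_g^{-b}\,Z\,\mathbf 1[c_g\le Z].\tag{5}$$

If $a_g\ge\alpha_t$, then part 2 is trivial, and part 3 follows from (5) and $a_g^{-b}\le\varepsilon_t^b$.

If $a_g<\alpha_t$, then $g\notin\operatorname{supp}(x^\circ)$, so $c_g$ is independent of $Z$. Thus $\Pr[c_g\le Z\mid Z]\le C(a_gZ)^b$, and taking expectations gives both parts. ∎

*Proof of Lemma 6.2.* Apply part 1 of Proposition 6.5 to the process restarted at time $t$. For $r>1$ and $s \ge t$, this bounds $\mathbb E[\alpha_s^{-r}\mid\mathcal F_t]$ by $C(s-t+1)^{-r}$. Since $\alpha_s\ge\alpha_t$,
$$\sum_{s\ge t}\mathbb E[\alpha_s^{-r}\mid\mathcal F_t]\le\sum_{i\ge1}\min\{\alpha_t^{-r},Ci^{-r}\}\le C\alpha_t^{1-r}.$$
Summing part 3 over all iterations from $t$ onward gives
$$(a_g^{(t)})^{-b}\,\Pr[g\in I\mid\mathcal F_t]\le C\alpha_t^{-b}.\tag{6}$$
The parameter $a_g$ does not change until $g$ is next shortlisted. Summing part 2 over the possible values of that time gives
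$$\Pr[g\text{ is shortlisted at some time }s\ge t\mid\mathcal F_t]\le C\,(a_g^{(t)})^b\,\alpha_t^{1-b}.\tag{7}$$
By the Borel–Cantelli lemma, almost surely $\alpha_t\ge\kappa t$ for all large $t$.

If $g\notin I$, then $a_g^{(t)}$ is bounded, so the right side of (7) tends to zero. By Lévy's zero–one law, $g$ is shortlisted finitely often.

If $g\in I$, the same law shows that the probability in (6) tends to one. Hence $\liminf a_g^{(t)}/t>0$. Finally, each increment of $a_g$ is at most $a_gc_g/\beta_g$. By Fact 6.1, this has bounded conditional second moment once $a_g\ge9$. The strong law for martingales gives $\limsup a_g^{(t)}/t<\infty$. ∎

#### 6.2.2 Proof of Lemma 6.3

We use the following result on stochastic gradient descent. It combines arguments from [2, 20, 22]. Because our critical points need not be isolated, Appendix A proves it in exactly this form.

**Proposition 6.6.** *Let $L$ be real analytic on a Euclidean space, and let an adapted sequence satisfy*
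$$\xi_{t+1}=\xi_t-\tfrac1t\big(\nabla L(\xi_t)+N_t+R_t\big),$$
*where $R_t$ is $\mathcal F_t$-measurable. Suppose that for every compact $K$ there are $C,\kappa,t_0>0$ such that, whenever $t\ge t_0$ and $\xi_t\in K$,*
$$\|R_t\|\le C/t,\qquad\mathbb E[N_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|N_t\|^4\mid\mathcal F_t]\le C,\qquad\mathbb E[N_tN_t^\top\mid\mathcal F_t]\succeq\kappa\,\mathrm{Id}.$$
*Then, almost surely on the event that $(\xi_t)$ is bounded, it converges to a point at which $\nabla L=0$ and $\nabla^2L\succeq0$.*

*Proof of Lemma 6.3.* Fix $J$ with $\Pr[I=J]>0$. On the event $I=J$, there is a time $T$ after which only vectors in $\mathcal R_J$ are chosen. The process then coincides with one that uses the same randomness but switches to the rule $\mathcal R_J$ at time $T$. There are countably many values of $T$, so it suffices to analyze the switched process for a fixed $T$.

**The potential.** For $z\in\mathbb R_{>0}^J$, let $x(z)$ minimize $\langle x,z\rangle$ over $\mathcal R_J$, and put $H_g(z)=x_g(z)z_g$. Write $e^\xi Y=(e^{\xi_g}Y_g)_{g\in J}$. This vector has density
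$$\prod_{g\in J}\frac{z_g^{b-1}}{\Gamma(b)}\exp\big(-b\xi_g-e^{-\xi_g}z_g\big).\tag{8}$$
The integral of any polynomially bounded function against (8) is real analytic in $\xi$, by analyticity of Laplace transforms. In particular, $V_J$ is analytic. Dominated convergence gives the first identity below, and differentiating (8) then gives the second:
$$\frac{\partial V_J}{\partial\xi_g}=\mathbb E[H_g(e^\xi Y)],\qquad\frac{\partial^2V_J}{\partial\xi_g^2}=\mathbb E\big[H_g(e^\xi Y)\,(Y_g-b)\big].\tag{9}$$

**The noise is nondegenerate.** Since $\Pr[I=J]>0$, each $g\in J$ lies in the support of a vector $x$ that is the unique minimizer for some $z$. This $x$ is then the minimizer on an open set. If $\langle v,H(e^\xi Y)\rangle$ is almost surely constant, then $\sum_hv_hx_hz_h$ is constant on that open set, which forces $v_g=0$. So the covariance matrix of $H(e^\xi Y)$ is positive definite. By continuity, this holds uniformly for $\xi$ in a compact set.

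**The recursion.** Put $\xi_{t,g}=\ln\big(t/(ka_g^{(t)})\big)$ for $g\in J$. Then
$$\xi_{t+1,g}-\xi_{t,g}=\ln(1+1/t)-\ln(1+\delta_g).$$
Let $z_g=tc_g/k=e^{\xi_{t,g}}\cdot a_g^{(t)}c_g$. For $t\geq T$, the panel chooses $x(z)$. By (3),
$$\delta_g=\frac{H_g(z)/t}{1-s},\qquad\text{where }s=\frac{\langle x(z),c\rangle}{k}.$$
Let $\omega=\max_{g\in J}c_g/\beta_g$. Since $H_g(z)/t\le s\le\max_{h\in J}c_h$, we have $\delta_g\le\omega$ and $0\le\delta_g-H_g(z)/t\le\omega^2$. Hence
$$\big|t\ln(1+\delta_g)-H_g(z)\big|\le t\omega^2.$$

Suppose that $\xi_t$ lies in a compact set, so that $a_g^{(t)}=\Theta(t)$, and that $t$ is large. By part 3 of Fact 6.1, $t\omega^2$ has conditional $L^4$ norm $O(1/t)$. By parts 1 and 2, replacing each $a_g^{(t)}c_g$ by $Y_g$ changes the moments of $H(z)$ of order at most four by $O(1/t)$.

So the vector $(t\ln(1+\delta_g))_{g\in J}$ has conditional mean $\nabla V_J(\xi_t)+O(1/t)$, bounded fourth moment, and uniformly positive definite covariance. Taking $N_t$ to be this vector minus its conditional mean, we obtain the hypotheses of Proposition 6.6 with
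$$L(\xi)=V_J(\xi)-\sum_{g\in J}\xi_g.$$
By Lemma 6.2, $(\xi_t)$ is bounded on the event under consideration. Its limit is the required $\xi^*$. ∎

#### 6.2.3 Proof of Lemma 6.4

We use the one-dimensional Brascamp–Lieb inequality [3, Theorem 4.1]. It states that if a probability density on $\mathbb R$ is proportional to $e^{-Q}$, with $Q\in C^2$ and $Q''>0$, then
$$\operatorname{Var}(h)\le\mathbb E[(h')^2/Q'']$$
for every $C^1$ function $h$ of finite variance.

Let $\Lambda(s)=-\ln\Pr[Y_1>e^s]$. A change of variables gives
$$\frac1{\Lambda'(s)}=\int_0^\infty\exp\big(br-e^s(e^r-1)\big)\,dr.$$
The right side is at least $e^{-s}$ and has a strictly negative derivative. Together with the identity $\Lambda''=\Lambda'\cdot(b-e^s+\Lambda')$, this shows that
$$0<\Lambda'(s)\le e^s\qquad\text{and}\qquad0<\Lambda''(s)\le be^s.$$

Write $\Lambda_g(s)=\Lambda(s-\xi_g)$ and $Q(s)=-s+\sum_{g\in S}\Lambda_g(s)$. Integrating the tail probability of the minimum gives
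$$M_S(\xi)=\int_{\mathbb R}e^{-Q(s)}\,ds.$$
The bounds above justify differentiating twice under the integral. Let $\mathbb E_Q$ be expectation under the density $e^{-Q}/M_S$, and let $h=\sum_gv_g\Lambda_g'$. Then
$$\frac{\partial_vM_S}{M_S}=\mathbb E_Q[h],\qquad\frac{\partial_v^2M_S}{M_S}=\mathbb E_Q\Big[h^2-\sum_gv_g^2\Lambda_g''\Big].$$

By assumption, $\mathbb E_Q[h]=0$. Since $\Lambda'>0$ and $v\ne0$, the coordinates of $v$ cannot all be equal. The Brascamp–Lieb inequality and the strict Cauchy–Schwarz inequality now give
$$\mathbb E_Q[h^2]\le\mathbb E_Q\bigg[\frac{\big(\sum_gv_g\Lambda_g''\big)^2}{\sum_g\Lambda_g''}\bigg]<\mathbb E_Q\Big[\sum_gv_g^2\Lambda_g''\Big].\qquad∎$$

### 6.3 Proof of Theorem 3.2

Couple the processes for all $n\le\infty$ by generating each $\beta_g$ in iteration $t$ from the same uniform variable, using the beta quantile function. This function is continuous in $a_g$.

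For fixed $T$, we claim that $a^{(T)}$ converges in probability to its large-pool value. Indeed, the best shortlist with counts $x$ has observed utility within $k\Delta$ of $k-\langle x,c\rangle$. By (4), $\Delta\to0$ in probability, and the large-pool minimizer is almost surely unique. So if the states converge at one iteration, the count vectors agree with probability tending to one, and the updated states converge. The claim follows by induction.

Next, when $t_n\geq T$, parts 1 and 3 of Proposition 6.5 give
$$\mathbb E\Big|(a_g^{(T)})^{-b}-(a_g^{(t_n)})^{-b}\Big|\le C\big(T^{-b}+t_nn^{-b-1}\big).$$
Let $n\to\infty$ and then $T\to\infty$. We find that $(a_g^{(t_n)})^{-b}$ converges in probability to the large-pool value of $\lim_T(a_g^{(T)})^{-b}$. The bias is a continuous function of $a_g^{-b}\in[0,1]$, which proves the first statement.

For a reserve rule, Theorem 3.1 shows that the $(m-p)$-th largest coordinate of $B^{(\infty)}$ is almost surely positive. Choose $\gamma$ so that it exceeds $\gamma$ with probability greater than $1-\varepsilon$. The second statement follows from convergence in distribution. ∎

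### 6.4 Proof of Proposition 3.3

We follow the approach of [5, Theorem 3.1]. Before iteration $t$, group $g$ holds the seat at least $N=\lceil t/m\rceil-1$ times. Choose $\eta=\eta(b)\in(0,1)$ and $n_0$ so that, each time, the event $\{\Delta\le1/2,\ a_gc_g\ge\eta\}$ has conditional probability at least $1/2$.

On this event, $a_g$ increases by at least $\eta/(2k)$. So $a_g^{(t)}$ stochastically dominates $\frac{\eta}{2k}(1+X)$, where $X\sim\mathrm{Binomial}(N,1/2)$. Since $\mathbb E[1/(1+X)]\le2/(N+1)$, we obtain $\mathbb E[B_g^{(t)}]\le4bkm/(\eta t)$. ∎

## 7 Proofs of generalizations of theoretical results

### 7.1 Proof of Theorem 3.4

Fix $x\in\mathcal R$ and $T\in\mathbb N$. With positive probability, in each of the first $T$ iterations,
$$c_g\in\Big[\frac1{8k},\frac1{4k}\Big]\ \text{ for }g\in\operatorname{supp}(x),\qquad c_g>\frac12\ \text{ for all other }g.$$
On this event $\langle x,c\rangle\le1/4$, so no group outside $\operatorname{supp}(x)$ is shortlisted. In each of these iterations, the parameter of every shortlisted group increases by at least $1/(8k^2)$. Hence $\alpha_{T+1}\ge T/(8k^2|\mathcal R|)$.

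The other groups still have their initial parameters. For large $T$, inequality (7) and a union bound show that, with conditional probability at least $1/2$, none of them is ever shortlisted. This proves the first statement and the "only if" direction.

Conversely, a group that appears on every shortlist is debiased almost surely, by Lemma 6.2. ∎

### 7.2 Proof of Theorem 3.5

**Part 1.** We use the pigeonhole argument of Eisenbrand and Shmonin [8]. Choose $x\in\mathcal R$ with the smallest support, of size $s$.

If $2^s>(s+1)^{p+1}$, then two distinct subsets $A,A'$ of the support satisfy $|A|=|A'|$ and $|A\cap S_j|=|A'\cap S_j|$ for all $j$. Add $\mathbf 1_A-\mathbf 1_{A'}$ to $x$ repeatedly until a positive coordinate becomes zero. The result lies in $\mathcal R$ and has smaller support, a contradiction.

Hence $s=O(p\log p)$, and Theorem 3.4 applies.

**Part 2.** We adapt the coin-weighing argument of Erdős and Rényi [10]. Let $q=\lfloor p/2\rfloor$ and $m=k=\lfloor(q\log_2q)/24\rfloor$. Choose $S_1,\dots,S_q\subseteq[m]$ independently and uniformly. Impose the quotas $(S_j,|S_j|)$ and $([m]\setminus S_j,\ m-|S_j|)$, omitting any whose set is empty.

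The all-ones vector is permitted. Any other permitted $x$ has $x([m])=m$ and $x(S_j)=|S_j|$ for all $j$.

Consider a count vector with $x([m])=m$ that differs from $1$ in exactly $s\ge2$ coordinates. There are at most $\binom ms4^s\le\min\{(4m)^s,8^m\}$ such vectors. The Erdős–Littlewood–Offord inequality [9] states that a uniformly random subset sum of $s$ nonzero reals takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$. So each such vector is permitted with probability at most $s^{-q/2}$.

Splitting at $s=\sqrt q$, the expected number of permitted vectors other than the all-ones vector is at most
$$m\Big((4m)^{\sqrt q}\,2^{-q/2}+8^mq^{-q/4}\Big).$$
Since $8^m\le q^{q/8}$, this is less than $1$ for large $q$. So some choice of the sets permits only the all-ones vector. By Theorem 3.4, that rule debiases every group.

**Part 3.** In this part, constants depend only on $b$. Fix a realization of $I$ and the point $\xi^*$ from Lemma 6.3. All expectations below are over $Y$. Put
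$$w_g=e^{\xi_g^*},\qquad z_g=w_gY_g,\qquad\mu_j=\min_{g\in S_j\cap I}z_g.$$
Let $x$ minimize $\langle x,z\rangle$ over $\mathcal R_I$, and let $H_g=x_gz_g$.

*Stability.* Lemma 6.3 and (9) give $\mathbb E[H_g]=1$ and $\mathbb E[H_gY_g]\ge b$. Let $r=b(b+3)$. Jensen's inequality for the probability measure weighted by $H_g$ gives
$$\mathbb E[H_gY_g^r]\ge1\qquad\text{for all }g\in I.\tag{10}$$

*An exchange argument.* Remove all seats of group $g$. For each $j$ with $g\in S_j$, add $\min\{x_g,\ell_j\}$ seats from the cheapest group in $S_j\cap I$. All quotas are still met. Since $\sum_j\ell_j\le k$, we can discard surplus seats to obtain a vector in $\mathcal R_I$. By optimality,
$$H_g\le\sum_{j:\,g\in S_j}\min\{x_g,\ell_j\}\,\mu_j.$$
So if $x_g>0$, some $j$ with $g\in S_j$ satisfies both $H_g\le d\ell_j\mu_j$ and $z_g\le d\mu_j$. Hence
$$H_gY_g^r\le d^{\,r+1}\sum_{j:\,g\in S_j}\ell_j\,\mu_j^{r+1}w_g^{-r}.\tag{11}$$
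Also, $\sum_j\ell_j\mu_j\le\sum_j\sum_{g\in S_j\cap I}H_g\le d\sum_{g\in I}H_g$. Therefore $\sum_j\ell_j\mathbb E[\mu_j]\le d|I|$.

*The scale of $\mu_j$.* Let $\Psi(y)=-\ln\Pr[Y_1>y]$. It is convex, because
$$\frac1{\Psi'(y)}=\int_0^\infty(1+u/y)^{b-1}e^{-u}\,du$$
is decreasing. Define $\nu_j$ by $\sum_{g\in S_j\cap I}\Psi(\nu_j/w_g)=1$. Then $\Pr[\mu_j>\nu_j]=1/e$. Convexity and $\Psi(0)=0$ give $\Pr[\mu_j>s\nu_j]\le e^{-s}$ for $s\ge1$.

Put $\sigma_{gj}=(\nu_j/w_g)^b$. On the bounded interval where $\Psi\le1$, we have $\Psi(y)\ge\Pr[Y_1\le y]\ge\kappa y^b$. Together, these observations give
$$\mathbb E[\mu_j^{r+1}]\le C\nu_j^{r+1},\qquad\sum_j\ell_j\nu_j\le e\,d\,|I|,\qquad\sum_{g\in S_j\cap I}\sigma_{gj}\le C.\tag{12}$$

*Counting.* Call $g\in I$ *light* if $\sigma_{gj}\le\varepsilon$ for every $j$ with $g\in S_j$. By (12), at most $Cp/\varepsilon$ groups in $I$ are not light. By (10)–(12), every $g\in I$ satisfies
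$$1\le Cd^{\,r+1}\sum_{j:\,g\in S_j}\ell_j\nu_j\,\sigma_{gj}^{\,b+3}.$$
Sum this over the light groups and use (12) again. Since $r+2=(b+1)(b+2)$, the number of light groups is at most
$$Cd^{\,r+2}\varepsilon^{b+2}|I|=C\,(d^{\,b+1}\varepsilon)^{b+2}\,|I|.$$
Take $\varepsilon=\kappa d^{-b-1}$, with $\kappa$ small enough that this is at most $|I|/2$. Then $|I|\le 2Cp/\varepsilon$, which is the stated bound. ∎

## 8 Conclusion

The long-term guarantee of [5] does not extend to all groups covered by a shared quota. When the panel learns about groups separately and the pool is large, a fixed reserve rule debiases at most as many groups as it has quotas. Reserving more seats does not raise this bound. Double counting raises the number of groups that can be guaranteed by only a logarithmic factor. A single rotating seat, in contrast, debiases every group.

It would be interesting to determine how much the panel must generalize from one group to another before a pooled quota benefits all of them.

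## A Proof of Proposition 6.6

### A.1 Convergence to a critical point

Fix a closed ball $K$, and work on the event that $\xi_t\in K$ for all $t$. In this subsection, constants may depend on the sample path.

The martingale $\sum_{t\ge t_0}t^{-3/4}N_t\mathbf 1[\xi_t\in K]$ is bounded in $L^2$, so it converges almost surely. Summation by parts gives $\sum_{s\ge t}N_s/s=O(t^{-1/4})$. Hence $\zeta_t=\xi_t-\sum_{s\ge t}N_s/s$ satisfies
$$\zeta_{t+1}=\zeta_t-\tfrac1t\big(\nabla L(\zeta_t)+O(t^{-1/4})\big).\tag{13}$$

Let $\gamma_t=\|\nabla L(\zeta_t)\|$. By Taylor's theorem,
$$L(\zeta_{t+1})<L(\zeta_t)-\gamma_t^2/t+Ct^{-5/4}.$$
So $L(\zeta_t)+C\sum_{s\ge t}s^{-5/4}$ decreases strictly to a limit $L^*$. Let $r_t>0$ be its excess over $L^*$. Then $r_t-r_{t+1}\ge\gamma_t^2/t$.

The Łojasiewicz inequality [18] states that every point $\zeta$ has a neighborhood on which $|L-L(\zeta)|^\theta\le C\|\nabla L\|$, for some $\theta\in(0,1)$. The limit points of $(\zeta_t)$ form a compact set on which $L=L^*$. Cover it by finitely many such neighborhoods and take the largest $\theta$. For large $t$, we get $r_t^\theta\le C(\gamma_t+t^{-\theta/4})$. By concavity,
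$$r_t^{1-\theta}-r_{t+1}^{1-\theta}\ge\frac{(1-\theta)\gamma_t^2}{t\,r_t^\theta}\ge\frac{\kappa\,\gamma_t^2}{t(\gamma_t+t^{-\theta/4})}\ge\frac{\kappa\,(\gamma_t-t^{-\theta/4})}{t}.$$
Summing gives $\sum_t\gamma_t/t<\infty$. By (13), $\zeta_t$ converges, and hence so does $\xi_t$. The limit is a critical point because $\sum_t1/t=\infty$.

### A.2 Avoidance of unstable points

Let $\xi^*$ be a critical point at which $\nabla^2L$ has a negative eigenvalue. Write $\xi-\xi^*=(u,v)$, where $u$ is the component in the span of the eigenvectors with negative eigenvalues and $v$ is the orthogonal component.

By the center-stable manifold theorem [14], there is a $C^2$ function $\psi$, defined near $0$, with $\psi(0)=0$ and $D\psi(0)=0$, such that $-\nabla L$ is tangent to the graph $u=\psi(v)$. Put
$$\phi(\xi)=u-\psi(v),\qquad F(\xi)=-D\phi(\xi)\,\nabla L(\xi).$$
The function $F$ is $C^1$ and vanishes wherever $\phi=0$. Its derivative in $u$ at $\xi^*$ is positive definite. Integrating this derivative from $(\psi(v),v)$ to $(u,v)$ shows that
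$$\langle\phi,F\rangle\ge\kappa\|\phi\|^2\tag{14}$$
on a small open ball $\mathcal B$ around $\xi^*$. In particular, $\phi$ vanishes at every critical point in $\mathcal B$.

Countably many such balls cover all critical points with a negative eigenvalue. So it suffices to show that each event
$$\mathcal E_t=\{\xi_s\in\mathcal B\text{ for all }s\ge t,\ \text{and }\phi(\xi_s)\to0\}$$
has probability zero.

When $\xi_s\in\mathcal B$, let $e_s$ be the unit vector in the direction of $\phi(\xi_s)$, or a fixed unit vector if $\phi(\xi_s)=0$. Put $X_s=-\langle e_s,D\phi(\xi_s)N_s\rangle$. When $\xi_s\notin\mathcal B$, let $X_s$ be an independent random sign, and add it to the filtration.

We have $\|D\phi(\xi_s)^\top e_s\|\ge1$. So, for large $s$, the $X_s$ are martingale differences with conditional variance at least $\kappa$ and conditional fourth moment at most $C$. If $\xi_s,\xi_{s+1}\in\mathcal B$, then Taylor's theorem and (14) give
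$$\|\phi(\xi_{s+1})\|\ge\langle e_s,\phi(\xi_{s+1})\rangle\ge\|\phi(\xi_s)\|+\frac{X_s}{s}-\frac{C(1+\|N_s\|^2)}{s^2}.$$
Summing, we find that $\mathcal E_t$ implies $P_t\le Q_t$, where
$$P_t=\sqrt t\sum_{s\ge t}\frac{X_s}{s},\qquad Q_t=C\sqrt t\sum_{s\ge t}\frac{1+\|N_s\|^2\,\mathbf 1[\xi_s\in\mathcal B]}{s^2}.$$

Condition on $\mathcal F_t$. Then $\mathbb E[Q_t]\le C/\sqrt t$. The variable $P_t$ has mean zero and variance at least $\kappa$. By Burkholder's inequality, its fourth moment is at most $C$. Hölder's inequality therefore bounds $\mathbb E[\max\{P_t,0\}]=\frac12\mathbb E|P_t|$ below by a positive constant. The Paley–Zygmund inequality gives $\Pr[P_t\ge\kappa_0]\ge\kappa_0$ for some constant $\kappa_0>0$.

Applying Markov's inequality to $Q_t$, we conclude that
$$\Pr[\mathcal E_t\mid\mathcal F_t]\le1-\kappa_0/2\qquad\text{for all large }t.$$
For fixed $T$ and $t\ge T$, we have $\mathcal E_T\subseteq\mathcal E_t$. By Lévy's zero–one law, $\Pr[\mathcal E_T\mid\mathcal F_t]$ converges almost surely to the indicator of $\mathcal E_T$. Hence $\Pr[\mathcal E_T]=0$. ∎
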